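\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{proposition}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{rem}{Remark}

\title{Minimax rates for nonnegative matrix factorization with side information from temporal aggregates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonnegative matrix factorization (NMF) with side information represents each factor as the positive part of a function of known features, and is used to recover electricity consumption from meter readings.
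We ask how accurately this model can be learned from $N$ noisy temporal aggregates, and determine the minimax exponent when the rank is not too small.
Aggregation costs nothing on the column side.
On the row side, features with Hurst index $H$ behave as if there were $1/H$ more of them.
A third regime comes from the positive part itself.
Beyond an explicit smoothness threshold, the kinks of the factors govern the risk, which never decays faster than $N^{-3H/(3H+1)}$, however smooth the link functions are.
This regime disappears if single entries are observed, or if the links are constrained to be nonnegative.
The upper and lower bounds match up to constants, except in two cases where they differ by logarithmic factors.
\end{abstract}

\section{Introduction}

Electricity meters report total consumption over long periods, whereas network operators need the load at each instant.
Mei, De Castro, Goude, Aza\"is and H\'ebrail \cite{mei} approach this problem with a low-rank nonnegative model.
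Its row factors are functions of time-varying features, such as the temperature, and its column factors are functions of the characteristics of each customer.
Nonnegativity is obtained by applying the ramp $(\cdot)_+$ to unconstrained link functions, which is easier in practice than constraining the links.

That work studies identifiability under complete observation, and gives an algorithm.
It leaves aside the statistical question of how much accuracy is lost by seeing only aggregates.
A reading averages the link functions along the path of the features.
One should therefore expect an inverse problem whose difficulty depends on how this path moves.

In this article we compute the minimax rate of that problem, and find that the ramp changes it.
The ramp is Lipschitz, so it is harmless when single entries are observed.
But it creates kinks, and the kinks of several factors can be moved together in a way that aggregates hardly detect.
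For smooth links this is the main source of error.

The model, the main theorem and earlier work are presented below.
Section~\ref{sec:order} measures the ill-posedness for standard feature processes.
Section~\ref{sec:upper} constructs an estimator and bounds its risk, and Section~\ref{sec:lower} proves the lower bounds.

\subsection{General model definition}

\subsubsection*{The link functions}

For $s>0$, let $m$ be the largest integer strictly below $s$.
We denote by $\Sigma(s,d)$ the set of functions on $\R^d$ whose partial derivatives of order at most $m$ are bounded by $1$, those of order $m$ being $(s-m)$-H\"older with constant $1$.
Following \cite{mei}, the load at row features $x\in\R^{d_1}$ and column features $z\in\R^{d_2}$ is
\begin{equation}\label{eq:model}
v(x,z)=\sum_{l=1}^k (f_l(x))_+\,(g_l(z))_+,\qquad f_l\in\Sigma(s_1,d_1),\quad g_l\in\Sigma(s_2,d_2).
\end{equation}
Let $\V$ be the class of these functions.
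Let $\V^+\subset\V$ be the subclass in which all the links are nonnegative, so that the ramp does nothing.
It corresponds to the constrained formulation that is considered and set aside in \cite{mei}.

\subsubsection*{The features and the readings}

The row features form a strictly stationary process $(x(t))_{t\in\R}$ with continuous paths.
We observe its path on $[0,N]$, column features $z_1,\dots,z_N$, and the readings
\begin{equation}\label{eq:readings}
\alpha_i=\int_{i-1}^{i}v(x(t),z_i)\,dt+\sigma\xi_i,\qquad 1\le i\le N.
\end{equation}
The $z_i$ are uniform on $[0,1]^{d_2}$, the $\xi_i$ are standard Gaussian, and all of them are independent of each other and of $x$.
This is the temporal aggregate mask of \cite{mei} in continuous time, with a noise of level $\sigma>0$ added.

We assume that $x$ is \emph{rapidly mixing}.
This means that the $\beta$-mixing coefficient $\beta(\tau)$ and the maximal correlation $\mathrm{cor}(\tau)$ between $(x(t))_{t\le0}$ and $(x(t))_{t\ge\tau}$ decay faster than any power of $\tau$.

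The size of a bounded function $u$ on $\R^{d_1}$, as seen by one reading, is
\[
\|u\|_\A^2=\E\Big(\int_0^1u(x(t))\,dt\Big)^2 .
\]
We compare it with the norms of the Sobolev spaces $H^a=H^a(\R^{d_1})$.

\begin{definition}[Order]
The process $x$ has \emph{order} $q>0$ if for every compact $\Omega\subset\R^{d_1}$ there is a constant $C$ such that
\begin{align}
\|u\|_\A&\le C\|u\|_{H^{-q/2}}&&\text{for bounded $u$ supported in $\Omega$,}\label{eq:smoothing}\\
\Big|\int u\varphi\Big|&\le C\|u\|_\A\|\varphi\|_{H^{q/2}}&&\text{for bounded $u$, and $\varphi\in H^{q/2}$ supported in $\Omega$.}\label{eq:stability}
\end{align}
\end{definition}

Section~\ref{sec:order} shows that stationary Gaussian features with Hurst index $H$ have order $1/H$.
The order is thus $1$ for differentiable Gaussian features.
It is $2$ for reversible diffusions.

\subsubsection*{The minimax rate}

Let $Q=[0,1]^{d_1}$.
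We measure the error of predicting the instantaneous load for a new row and a new column:
\[
R_N(\V)=\inf_{\hat v}\sup_{v\in\V}\E\int_{Q\times[0,1]^{d_2}}(\hat v-v)^2\,dx\,dz .
\]
Constants in $\lesssim$ and $\asymp$ may depend on $k,\sigma,s_1,s_2,d_1,d_2$ and the law of $x$, and $N$ is taken large enough.
Define
\[
e_1=\frac{2s_1}{2s_1+d_1+q},\qquad
e_2=\frac{3}{3+q+(d_1-1)/s_1},\qquad
e_3=\frac{2s_2}{2s_2+d_2}.
\]
These are the exponents of the smooth part of the row factors, of their kinks, and of the column factors.
One has $e_2<e_1$ exactly when $s_1$ exceeds
\[
s^\ast=\frac32+\frac{d_1+2}{2q}.
\]

\begin{theo}\label{theo:main}
Suppose that $x$ is rapidly mixing and has order $q$.
\begin{enumerate}
\item[(a)] For every $k$, $R_N(\V)\lesssim\Lambda_N\,N^{-\min(e_1,e_2,e_3)}$.
Here $\Lambda_N=1$, except that it contains one factor $\log N$ if $s_1=s^\ast$, and one factor $\log N$ if $d_1=1$ and $s_1\ge s^\ast$.
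\item[(b)] If $2k>q+3$, then $R_N(\V)\gtrsim N^{-\min(e_1,e_2,e_3)}$.
\item[(c)] For every $k$, $R_N(\V^+)\asymp N^{-\min(e_1,e_3)}$.
\end{enumerate}
\end{theo}

For Gaussian features with $H>1/3$, the condition in (b) holds as soon as $k\ge3$.
The risk is then at least of order $N^{-3/4}$ for differentiable features and $N^{-3/5}$ for Ornstein--Uhlenbeck features, whatever the smoothness of the links.

For comparison, suppose that $v$ is observed with noise at $N$ independent uniform points.
Since the ramp is Lipschitz, the usual entropy argument \cite{yang} gives the exponent $\min(2s_1/(2s_1+d_1),e_3)$ for both $\V$ and $\V^+$.
The regime $e_2$ therefore needs the ramp and the aggregation together.

\subsection{Prior works}

Table~\ref{table} places the problem among its neighbours.

\begin{table}[ht]
\centering
\caption{Related problems, by type of observation and of link function.}\label{table}
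\small
\begin{tabular}{lll}
\toprule
Observations & Links & Type of result\\
\midrule
Matrix entries & linear; ramp of linear & recovery guarantees \cite{jain,zhong}\\
Temporal aggregates & no side information & algorithms \cite{mei0}\\
Temporal aggregates & ramp of a regression model & algorithms \cite{mei}\\
Integrals along a path & one smooth function & rate for predicting a new integral \cite{wang}\\
Temporal aggregates & ramp of a H\"older function & minimax rate (Theorem~\ref{theo:main})\\
\bottomrule
\end{tabular}
\end{table}

Regression on the time spent at each temperature is widely used in economics \cite{schlenker,deschenes}.
In statistics it is a case of the continuously additive model \cite{muller,mclean}.
The closest theoretical work is that of Wang and Ruppert \cite{wang}.
They obtain the minimax rate for predicting a new integral, in terms of an assumed decay of eigenvalues, and leave the estimation of the integrand for further study.

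Once the order is known, $e_1$ is the classical exponent for a linear inverse problem of degree $q/2$; see \cite{cardot} for functional regression.
The relation between the roughness of a path and the Fourier decay of its occupation measure goes back to Berman \cite{berman}, and is developed in \cite{galeati}.
The $H^{-1}$ norm for reversible processes is familiar from \cite{kipnis}.
We therefore regard Section~\ref{sec:order} as an adaptation of known ideas.

The number $3/2$ is the known limit of the Sobolev regularity preserved by the ramp \cite{bourdaud,oswald}.
Regularity alone would only give the exponent $3/(3+d_1+q)$, which is smaller than $e_2$.
The exponent $e_2$ resembles those for edges in image reconstruction and tomography \cite{korostelev,candes}, where the edges are assumed to be regular.
Here the zero set of a link may be singular and may have infinite area.
Ray and Schmidt-Hieber \cite{ray} also find slow rates near the zeros of smooth functions, in a different inverse problem where the nonlinearity is applied after the smoothing.

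Our estimator combines minimization over nets \cite{klemela} with medians of means in many directions \cite{lugosi}.
The entropy bound uses tree coding \cite{kolmogorov,cohen} and Yomdin's method of replacing a smooth function by its Taylor polynomials \cite{yomdin}.
The lower bound uses moment matching, as for finite mixtures \cite{heinrich}.
To our knowledge, Theorem~\ref{theo:main}, the regime $e_2$ and the entropy bound behind it (Proposition~\ref{prop:entropy}) are new.

\section{Ill-posedness of temporal aggregation}\label{sec:order}

In this section we check the definition of the order on two families of processes.

\begin{proposition}\label{prop:order}
\begin{enumerate}
\item[(i)] Let the coordinates of $x$ be independent centred stationary Gaussian processes, with unit variance and the same continuous correlation $r$.
Suppose that $1-r(t)\asymp|t|^{2H}$ near $0$, where $0<H\le1$, and that $|r(t)|<1$ for $0<|t|\le1$.
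Then $x$ has order $1/H$.
\item[(ii)] Let $x$ be the stationary diffusion with generator $\Delta-\nabla U\cdot\nabla$, where $U$ is smooth with bounded Hessian and $e^{-U}$ is a probability density.
Then $x$ has order $2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mu$ be the density of $x(0)$, which is smooth and positive.
Let $L=-\Delta-\nabla\log\mu\cdot\nabla$, a nonnegative self-adjoint operator on $L^2(\mu)$, and put $\|u\|_{D^a}=\|(1+L)^{a/2}u\|_{L^2(\mu)}$.
We first show that
\begin{equation}\label{eq:equiv}
\|u\|_\A\asymp\|u\|_{D^{-q/2}}.
\end{equation}

In case (i), write the Hermite expansion $u=\sum_n u_n$, with $Lu_n=nu_n$.
Mehler's formula gives
\[
\|u\|_\A^2=\sum_n\lambda_n\|u_n\|^2_{L^2(\mu)},\qquad \lambda_n=\int_{-1}^1(1-|t|)\,r(t)^n\,dt .
\]
Near $0$, $r(t)$ lies between $e^{-C|t|^{2H}}$ and $e^{-c|t|^{2H}}$.
On the rest of $[-1,1]$, $|r|$ is bounded away from $1$.
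Hence $\lambda_n\asymp n^{-1/(2H)}$ for large $n$.
Moreover $\lambda_n$ is the integral of $(\sin(\omega/2)/(\omega/2))^2$ against the spectral measure of $r^n$.
If it vanished for some $n\ge1$, this measure would be carried by $2\pi\mathbb Z$, and $r(1)^n$ would equal $1$.
So $\lambda_n\asymp(1+n)^{-q/2}$ for all $n\ge0$, which is \eqref{eq:equiv}.

In case (ii), $\|u\|_\A^2=2\int_0^1(1-t)\langle u,e^{-tL}u\rangle_{L^2(\mu)}\,dt$.
Since $\int_0^1(1-t)e^{-t\lambda}dt\asymp(1+\lambda)^{-1}$ for $\lambda\ge0$, the spectral theorem gives \eqref{eq:equiv} with $q=2$.

For every integer $a\ge0$ in case (i), and for $a=1$ in case (ii), $D^a$ is the space of functions with derivatives up to order $a$ in $L^2(\mu)$.
Multiplication by a smooth compactly supported function is therefore bounded from $D^a$ to $H^a$, and from $H^a$ to $D^a$.
By interpolation, this holds for $a=q/2$.
Take such a function $\chi$, equal to $1$ on $\Omega$.
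If $u$ is supported in $\Omega$, then
\[
|\langle u,\psi\rangle_{L^2(\mu)}|=\Big|\int u\,\chi\mu\psi\Big|\lesssim\|u\|_{H^{-q/2}}\|\psi\|_{D^{q/2}},
\]
which gives \eqref{eq:smoothing} by duality.
If $\varphi$ is supported in $\Omega$, then
\[
\Big|\int u\varphi\Big|=|\langle u,\chi\varphi/\mu\rangle_{L^2(\mu)}|\lesssim\|u\|_{D^{-q/2}}\|\varphi\|_{H^{q/2}},
\]
which gives \eqref{eq:stability}.
\end{proof}

\subsubsection*{Examples that are rapidly mixing}

The Ornstein--Uhlenbeck process mixes exponentially and has order $2$.
For any $H\in(0,1]$, multiply $e^{-|t|^{2H}}$ by a smooth compactly supported correlation function.
The corresponding Gaussian process has order $1/H$ and a finite range of dependence.

\section{A blockwise estimator}\label{sec:upper}

We estimate $v$ separately at each scale of the row variable.
At scale $\delta$, aggregation multiplies the variance by $\delta^{-q}$.
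This factor has to be weighed against the entropy of the part of the model that lives at that scale.
From now on we write $d=d_1$ and $s=s_1$.

\subsection{Wavelet blocks}

Fix a tensor basis of compactly supported orthonormal wavelets on $\R^d$, whose regularity and number of vanishing moments are an integer larger than $\max(s,q)$ \cite{daubechies}.
For $j\ge0$ we write $\delta=2^{-j}$.
Let $W_j$ be spanned by the basis functions of scale $\delta$ whose support meets $Q$, including the scaling functions when $j=0$.
Let $P_j$ be the orthogonal projection on $W_j$, acting on the variable $x$.
The spaces $W_j$ are orthogonal, every bounded $u$ equals $\sum_jP_ju$ in $L^2(Q)$, and
\begin{equation}\label{eq:bernstein}
\|\varphi\|_{H^{q/2}}^2\lesssim\delta^{-q}\|\varphi\|^2\qquad(\varphi\in W_j).
\end{equation}
Norms and inner products without a subscript are those of $L^2(\R^d)$ or $L^2(\R^d\times[0,1]^{d_2})$.

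A \emph{cube} will be a closed dyadic subcube of $Q$.
If $I$ has side $h$, let $I^\ast$ be the concentric closed cube of side $c_0h$.
For a large enough constant $c_0$, we can attach each basis function $\psi$ of $W_j$ to one cube $I$ of side $\delta$, so that $\psi$ is supported in $I^\ast$ and each cube receives $O(1)$ functions.
Note that $I\subset J$ implies $I^\ast\subset J^\ast$.

Put $E_I(u)=\sum_{\psi\text{ attached to }I}\langle u,\psi\rangle^2$, so that $\|P_ju\|^2=\sum_IE_I(u)$.
Then
\begin{equation}\label{eq:coeff}
E_I(u)\lesssim\delta^d\sup_{I^\ast}|u|^2,\qquad\text{and}\qquad E_I(f)\lesssim\delta^{d+2s}\quad\text{for } f\in\Sigma(s,d),
\end{equation}
the second bound coming from the vanishing moments.

\subsection{Selection within a block}

Let $\varphi\in W_j$.
By \eqref{eq:stability} and \eqref{eq:bernstein}, the map $\int_0^1u(x(t))\,dt\mapsto\int u\varphi$ is a well-defined linear form on a space of square-integrable random variables, with norm $O(\delta^{-q/2}\|\varphi\|)$.
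Its Riesz representer $Z_\varphi$ is a function of the path on $[0,1]$, is linear in $\varphi$, and satisfies
\begin{equation}\label{eq:riesz}
\E\Big[Z_\varphi\int_0^1u(x(t))\,dt\Big]=\int u\varphi\quad\text{for all bounded }u,\qquad \E Z_\varphi^2\lesssim\delta^{-q}\|\varphi\|^2 .
\end{equation}
Let $Z^i_\varphi$ be the same function of the path on $[i-1,i]$.
For $w\in W_j\otimes L^2([0,1]^{d_2})$, define
\[
S_i(w)=\alpha_i\,Z^i_{w(\cdot,z_i)} .
\]
Since $|v|\le k$, \eqref{eq:riesz} gives
\begin{equation}\label{eq:moments}
\E S_i(w)=\langle P_jv,w\rangle,\qquad \E S_i(w)^2\lesssim\delta^{-q}\|w\|^2 .
\end{equation}
We only control two moments of these statistics, so Algorithm~\ref{algo} combines them by medians.

\begin{algorithm}[ht]
\caption{Selection in block $j$}\label{algo}
\begin{algorithmic}
\REQUIRE A finite set $\M\subset P_j\V$, and $D\ge\log|\M|$.
\STATE Set $K=\lceil16(D+\log N)\rceil$ and $n=\lfloor N/(2K)\rfloor$.
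\STATE Form $K$ groups of $n$ consecutive readings, separated by $n$ unused readings.
\FOR{each direction $e=(w-w')/\|w-w'\|$, with $w\ne w'$ in $\M$}
\STATE Let $M(e)$ be a median of the $K$ group averages of $S_i(e)$.
\ENDFOR
\RETURN A minimizer $\hat w_j$ of $\max_e|\langle w,e\rangle-M(e)|$ over $w\in\M$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:select}
Suppose that $P_jv$ is within distance $\varepsilon$ of $\M$, and that $D\le N^{1-c}$ for a fixed $c>0$.
Then
\[
\E\|\hat w_j-P_jv\|^2\lesssim\varepsilon^2+\delta^{-q}\,\frac{D+\log N}{N}.
\]
\end{lemma}

\begin{proof}
Fix a direction $e$.
Given the path, the $S_i(e)$ are independent, and $\E[S_i(e)\mid x]$ depends only on the path on $[i-1,i]$.
For $i<i'$, the covariance of $S_i(e)$ and $S_{i'}(e)$ is therefore $O(\delta^{-q}\,\mathrm{cor}(i'-i-1))$, by \eqref{eq:moments}.
A group average thus has variance $O(\delta^{-q}/n)$.
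By Chebyshev's inequality, there is $\tau$ with $\tau^2\lesssim\delta^{-q}K/N$ such that each group average is within $\tau$ of $\langle P_jv,e\rangle$ with probability at least $3/4$.

The joint law of the $K$ groups is within $K\beta(n)$ in total variation of the product of their laws \cite{yu}.
Since $n$ is at least a positive power of $N$, this distance is $O(N^{-2})$.
Under the product law, Hoeffding's inequality gives $|M(e)-\langle P_jv,e\rangle|\le\tau$ except with probability $e^{-K/8}$.
There are at most $e^{2D}$ directions, and $e^{2D-K/8}\le N^{-2}$.
So, outside an event of probability $O(N^{-2})$, this inequality holds for all directions.

Let $w^\circ\in\M$ be nearest to $P_jv$.
On the good event its criterion is at most $\varepsilon+\tau$, and hence so is that of $\hat w_j$.
Using the direction of $\hat w_j-w^\circ$, we get $\|\hat w_j-w^\circ\|\le2(\varepsilon+\tau)$.
On the bad event the loss is bounded.
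\end{proof}

\subsection{Entropy of a block of ramp functions}

The classical bound of Kolmogorov and Tikhomirov \cite{kolmogorov} covers $\Sigma(s,d)$ by $\exp(O(\varepsilon^{-d/s}))$ balls of radius $\varepsilon\le1$, in the uniform norm on a fixed cube.
It is adequate at coarse scales.
At fine scales, $P_jf_+$ depends mostly on the behaviour of $f$ near its zero set, and a better bound holds.

\begin{proposition}\label{prop:entropy}
Let $s>1$, and let $\gamma$ satisfy $0<\gamma<s$ and $\gamma\le3/2$.
Then $\|P_jf_+\|\lesssim\delta^\gamma$ for all $f\in\Sigma(s,d)$.
Moreover, for every dyadic $\rho\in[\delta,1]$, the set $\{P_jf_+:f\in\Sigma(s,d)\}$ is covered by $e^{D}$ sets of diameter at most $\varepsilon$, where
\[
\varepsilon^2\lesssim\rho^{2s}\Big(\frac\delta\rho\Big)^{2\gamma},\qquad
D\lesssim\ell\,\rho^{-d}\Big(\frac\rho\delta\Big)^{(d-1)/s}.
\]
Here $\ell=1$ if $d\ge2$, and $\ell=1+\log(\rho/\delta)$ if $d=1$.
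\end{proposition}

The proof rests on a count of the cubes where $f$ has a kink of a given strength.
Let $C_1\ge1$ be a large constant, fixed in the proof of the next lemma.

\begin{definition}[Active cube]
A cube $I$ is \emph{$\rho$-active} for $f$ if $f$ vanishes somewhere in $I^\ast$ and $\sup_{I^\ast}|\nabla f|_\infty>3C_1\rho^{s-1}$.
\end{definition}

The parent of a $\rho$-active cube is $\rho$-active.
No cube is $1$-active, since $|\nabla f|_\infty\le1$.

\begin{lemma}\label{lem:count}
Let $s>1$ and $f\in\Sigma(s,d)$.
For dyadic $h\le\rho\le1$, the number of $\rho$-active cubes of side $h$ is $O(h^{1-d}/\rho)$.
\end{lemma}

\begin{proof}
It suffices to show that each cube $J$ of side $\rho$ contains $O((\rho/h)^{d-1})$ of them.
Let $I^{\ast\ast}$ denote the concentric enlargement of a cube $I$ by the factor $c_0+6d$.
Let $T$ be the Taylor polynomial of $f$ of degree $m$ at the centre of $J$.
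We choose $C_1$ so that $|\nabla f-\nabla T|_\infty\le G:=C_1\rho^{s-1}$ on $J^{\ast\ast}$.

Consider the polynomials $\partial_iT\pm2G$ and $\partial_iT\pm\partial_{i'}T$.
We use Wongkew's theorem \cite{wongkew}: for a nonzero polynomial of bounded degree, the $h$-neighbourhood of its zero set has volume $O(h\rho^{d-1})$ inside any ball of radius $\rho\ge h$, with a constant depending only on $d$ and the degree.
It follows that only $O((\rho/h)^{d-1})$ cubes $I\subset J$ of side $h$ are such that one of our polynomials vanishes somewhere in $I^{\ast\ast}$ without being identically zero.
We discard these cubes.

Let $I$ be a remaining active cube.
At some point of $I^\ast$ we have $|\partial_iT|=|\nabla T|_\infty>2G$ for some index $i$.
Suppose that $\partial_iT>0$ there, the other case being symmetric.
The signs of our polynomials are constant on $I^{\ast\ast}$, so $\partial_iT=|\nabla T|_\infty>2G$ throughout $I^{\ast\ast}$.
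Consequently
\[
\partial_if>\tfrac12\partial_iT>0\quad\text{and}\quad|\nabla f|_\infty\le3\,\partial_if\qquad\text{on }I^{\ast\ast}.
\]
Let $x^\circ\in I^\ast$ be a zero of $f$, and let $\mathbf e_i$ be the $i$-th canonical vector.
For $y\perp\mathbf e_i$ with $|y|_\infty\le h$, integration along segments from $x^\circ$ gives
\[
f(x^\circ+y-3dh\,\mathbf e_i)<0<f(x^\circ+y+3dh\,\mathbf e_i).
\]
So the lines parallel to $\mathbf e_i$ that contain a zero of $f$ in $I^{\ast\ast}$ form a set of $(d-1)$-dimensional measure at least $h^{d-1}$.
At all these zeros, $|\partial_iT|>2G$.

On any line parallel to $\mathbf e_i$, the part of $J^{\ast\ast}$ where $|\partial_iT|>2G$ consists of $O(1)$ intervals.
On each of them $f$ is strictly monotone, so the line contains $O(1)$ such zeros.
Each point belongs to $O(1)$ of the sets $I^{\ast\ast}$.
Integrating over the lines that meet $J^{\ast\ast}$, we find $O((\rho/h)^{d-1})$ remaining active cubes for each $i$.
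When $d=1$ there is a single line, and the argument is the same.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
\emph{Inactive cubes.}
Let $I$ have side $\delta$, and suppose that it is not $\rho'$-active, where $\rho'\ge\delta$.
If $f$ has no zero in $I^\ast$, then $f_+$ equals $f$ or $0$ there.
Otherwise $|f|\lesssim\delta\rho'^{\,s-1}$ on $I^\ast$.
In both cases \eqref{eq:coeff} gives
\[
E_I(f_+)\lesssim\delta^{d+2}\rho'^{\,2s-2}.
\]
The cubes that are not $\delta$-active therefore contribute $O(\delta^{2s})$ in total.
By Lemma~\ref{lem:count}, those that are $(\rho'/2)$-active but not $\rho'$-active contribute $O(\delta^3\rho'^{\,2s-3})$ when $\rho'\ge2\delta$.
Summing over dyadic $\rho'$, and using $\gamma\le3/2$ and then $\gamma<s$, we obtain
\begin{equation}\label{eq:inactive}
\sum_{I\text{ not $\rho$-active}}E_I(f_+)\lesssim\sum_{\delta\le\rho'\le\rho}\delta^{2\gamma}\rho'^{\,2s-2\gamma}\lesssim\delta^{2\gamma}\rho^{2s-2\gamma}.
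\end{equation}
Taking $\rho=1$ proves the first assertion.

\emph{Coding.}
Let $\eta$ be the largest dyadic number with $\eta^s\le\delta\rho^{s-1}$, so that $\delta\le\eta\le\rho$.
Let $\mathcal T(f)$ consist of all the cubes of side at least $\rho$, together with the $\rho$-active cubes of side in $[\eta,\rho)$.
It is a rooted subtree of the dyadic tree.
By Lemma~\ref{lem:count},
\[
|\mathcal T(f)|\lesssim\rho^{-d}+\sum_{\eta\le h<\rho}\frac{h^{1-d}}\rho\lesssim D_0:=\ell\,\rho^{-d}\Big(\frac\rho\delta\Big)^{(d-1)/s}.
\]
Label each cube of $\mathcal T(f)$, of side $h$ and centre $x_I$, by the integers $\lfloor h^{|a|-s}\partial^af(x_I)\rfloor$ for $|a|\le m$.
The root has $O(1)$ possible labels.
By Taylor's formula, the label of a parent leaves $O(1)$ possibilities for the label of each child.
There are $e^{O(D_0)}$ subtrees of the size above, and hence $e^{O(D_0)}$ labelled trees.

\emph{Diameter.}
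Suppose that $f$ and $\tilde f$ have the same labelled tree.
By Taylor's formula, $|f-\tilde f|\lesssim\eta^s$ on $J^\ast$ for every cube $J$ of side $\eta$ in that tree.
If a cube $I$ of side $\delta$ is $\rho$-active for $f$ or for $\tilde f$, its ancestor of side $\eta$ is in the tree.
Hence $E_I(f_+-\tilde f_+)\lesssim\delta^d\eta^{2s}$.
There are $O(\delta^{1-d}/\rho)$ such cubes, so they contribute at most a constant times
\[
\delta\eta^{2s}/\rho\le\delta^3\rho^{2s-3}\le\delta^{2\gamma}\rho^{2s-2\gamma}.
\]
The other cubes are inactive for both functions, and are covered by \eqref{eq:inactive}.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{theo:main}}

\subsubsection*{Choice of the scales}

Put $A=2s+d+q$ and $\delta_1=N^{-1/A}$, so that $\delta_1^{2s}=N^{-e_1}$.
We choose an exponent $\gamma$ and a finest scale $\delta_2$ as follows.

\begin{itemize}
\item If $s\le1$, or if the class is $\V^+$, then $f_+\in\Sigma(s,d)$ for every row link $f$.
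We take $\gamma=s$, $\delta_2=\delta_1$ and $e'=e_1$.
\item Otherwise we put $B=2\gamma+q+(d-1)/s$, $\delta_2=N^{-1/B}$ and $e'=2\gamma/B$.
For $s>3/2$ we take $\gamma=3/2$, so that $e'=e_2$.
For $1<s\le3/2$ we take $\gamma<s$ so close to $s$ that $e'>e_1$, which is possible because $(d-1)/s<d$.
In both cases $B<A$, so $\delta_2<\delta_1$.
\end{itemize}

By \eqref{eq:coeff} or Proposition~\ref{prop:entropy}, we always have $\|P_jf_+\|\lesssim\delta^\gamma$.
Also $\delta_2^{2\gamma}=N^{-e'}$, and $\delta_2\ge\delta_0:=N^{-1/(2\gamma+q)}$.

The estimator is $\hat v=\sum_{\delta\ge\delta_2}\hat w_j$.
By orthogonality, its risk is at most the sum of the risks of the blocks, plus $\sum_{\delta<\delta_2}\|P_jv\|^2\lesssim N^{-e'}$.

In block $j$, take an $\varepsilon$-net of log-cardinality $D_r$ for the functions $P_jf_+$.
Take also a uniform $\zeta$-net of log-cardinality $O(\zeta^{-d_2/s_2})$ for the column links, with $\zeta\le1$.
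Both nets are chosen inside the sets that they cover.
Sums of $k$ products of their elements, with the ramp applied to the column links, form a net $\M$ of radius $O(\varepsilon+\delta^\gamma\zeta)$ for the functions $P_jv$.
By Lemma~\ref{lem:select}, the risk of the block is at most a constant times
\begin{equation}\label{eq:cost}
\Big[\varepsilon^2+\frac{\delta^{-q}D_r}{N}\Big]+\Big[\delta^{2\gamma}\zeta^2+\frac{\delta^{-q}\zeta^{-d_2/s_2}}{N}\Big]+\frac{\delta^{-q}\log N}{N}.
\end{equation}
With the choices below, \eqref{eq:cost} is bounded by a fixed negative power of $N$.
The condition $D\le N^{1-c}$ of the lemma is therefore satisfied.

\subsubsection*{The row term}

For $\delta\ge\delta_1$, we use the classical bound $D_r\lesssim\varepsilon^{-d/s}$ with $\varepsilon^2=(N\delta^q)^{-2s/(2s+d)}$.
The first bracket is then $O(\varepsilon^2)$.
These terms grow geometrically as $\delta$ decreases, and their sum is $O(\delta_1^{2s})=O(N^{-e_1})$.

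For $\delta_2\le\delta<\delta_1$, write $\delta=\delta_1^{1-\theta}\delta_2^\theta$ with $\theta\in(0,1]$.
We apply Proposition~\ref{prop:entropy} with $\rho$ the largest dyadic number not exceeding $\delta_1^{1-\theta}$.
Then $N\rho^A(\delta/\rho)^B\asymp1$, and the first bracket is at most a constant times
\[
\rho^{2s}\Big(\frac\delta\rho\Big)^{2\gamma}\Big(1+\frac{\ell}{N\rho^A(\delta/\rho)^B}\Big)\asymp\ell\,N^{-(1-\theta)e_1-\theta e'} .
\]
As $j$ increases, $\theta\log N$ runs through an arithmetic progression whose step does not depend on $N$.
Moreover $\ell\lesssim1+\theta\log N$, and $\ell=1$ if $d\ge2$.
There are three cases.
\begin{itemize}
\item If $e'>e_1$, the sum is $O(N^{-e_1})$ for every $d$.
\item If $e'<e_1$, the sum is $O(N^{-e'})$, with one more factor $\log N$ if $d=1$.
\item If $e'=e_1$, which here means $s=s^\ast$, the sum is $O(N^{-e_1}\log N)$, with one more factor $\log N$ if $d=1$.
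\end{itemize}

\subsubsection*{The column term and the remainder}

Take $\zeta^2=(N\delta^{2\gamma+q})^{-e_3}$, which is at most $1$ because $\delta\ge\delta_0$.
The second bracket is then
\[
2N^{-e_3}\,\delta^{\,2\gamma-(2\gamma+q)e_3}.
\]
If the exponent of $\delta$ is positive, these terms sum to $O(N^{-e_3})$.
Otherwise each of the $O(\log N)$ terms is at most its value at $\delta_0$, which is $2\delta_0^{2\gamma}$.
The last terms of \eqref{eq:cost} also sum to $O(\delta_0^{2\gamma}\log N)$.

It remains to compare $\delta_0^{2\gamma}\log N=N^{-2\gamma/(2\gamma+q)}\log N$ with the announced bounds.
If $\gamma=s$ or $d\ge2$, then $2\gamma/(2\gamma+q)>e'$, and this term is negligible.
In the other cases $d=1$ and the term equals $N^{-e'}\log N$.
It is negligible when $s<s^\ast$, since then $e'>e_1$, and it is covered by $\Lambda_N$ when $s\ge s^\ast$.
This proves (a) and the upper bound in (c). \qed

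\section{Lower bounds}\label{sec:lower}

All the constructions use the following form of Assouad's lemma.

\begin{lemma}\label{lem:assouad}
Let $u_1,\dots,u_M$ have pairwise disjoint supports, up to null sets.
Suppose that $v_0+\sum_\nu b_\nu u_\nu$ belongs to the class under consideration for every $b\in\{0,1\}^M$, and that $\int\|u_\nu(\cdot,z)\|_\A^2\,dz\lesssim1/N$ for every $\nu$.
Then the minimax risk is at least a constant times $\sum_\nu\int_{Q\times[0,1]^{d_2}}u_\nu^2$.
\end{lemma}

\begin{proof}
The law of the features does not depend on $b$, and given the features the readings are independent and Gaussian.
By stationarity, changing $b_\nu$ alone gives a Kullback--Leibler divergence equal to $\frac N{2\sigma^2}\int\|u_\nu(\cdot,z)\|_\A^2\,dz$, which is bounded by a constant $C$.
The two error probabilities of any test between these hypotheses sum to at least $e^{-C}/2$ \cite[Theorem 2.2]{tsybakov}.
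An error on $b_\nu$, for the test that picks the nearer of the two candidates on the support of $u_\nu$, costs at least $\frac14\int_{Q\times[0,1]^{d_2}}u_\nu^2$.
We conclude by averaging over $b$ and summing over $\nu$.
\end{proof}

Below, $c>0$ is a small constant, and the links that are not specified are zero.

\subsection{Smooth perturbations}

Let $\Phi\ne0$ be smooth and supported in $(0,1)^d$, with Fourier transform $O(|\omega|^q)$ at the origin.
A high power of the Laplacian of a bump function will do.
Let $\delta=N^{-1/(2s+d+q)}$, and choose $M\asymp\delta^{-d}$ disjoint cells $x_\nu+(0,\delta)^d$ in $Q$.
Take $g_1=1$ and
\[
f_1=\tfrac12+\sum_\nu b_\nu u_\nu,\qquad u_\nu(x)=c\,\delta^s\,\Phi\big((x-x_\nu)/\delta\big).
\]
These links are nonnegative and admissible.
By \eqref{eq:smoothing},
\[
\|u_\nu\|_\A^2\lesssim\delta^{2s+d+q}\int|\omega|^{-q}|\widehat\Phi(\omega)|^2\,d\omega\lesssim1/N .
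\]
Lemma~\ref{lem:assouad} gives $R_N(\V^+)\gtrsim\delta^{2s}=N^{-e_1}$.

Next take $f_1=1$, and perturb $g_1=1/2$ in the same way, by bumps of width $\eta=N^{-1/(2s_2+d_2)}$ and height $c\eta^{s_2}$.
These perturbations do not depend on $x$, so $\int\|u_\nu(\cdot,z)\|_\A^2\,dz\asymp\eta^{2s_2+d_2}=1/N$.
This gives $R_N(\V^+)\gtrsim\eta^{2s_2}=N^{-e_3}$, and completes the proof of (c).
Both bounds also hold for the larger class $\V$.

\subsection{Braided kinks}

To finish the proof of (b), we place $k$ kinks within distance $\delta$ of each other.
We then move them like the strands of a rope, so that their first $k-1$ moments stay fixed.

\begin{proposition}\label{prop:kinks}
If $2k>q+3$, then $R_N(\V)\gtrsim N^{-e_2}$.
\end{proposition}

\begin{proof}
The assumption implies $k\ge2$.
For $\theta\in\R$, put $t_l(\theta)=\cos(\theta+2\pi l/k)$ and
\[
\Psi_\theta(t)=\sum_{l=1}^k\Big[(t-t_l(\theta))_+-(t-t_l(0))_+\Big].
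\]
For $0\le n\le k-1$, the function $\cos^n$ is a trigonometric polynomial of degree less than $k$.
Hence $\sum_lt_l(\theta)^n$ does not depend on $\theta$.
The case $n=1$ shows that $\Psi_\theta$ vanishes outside $[-1,1]$.
Moreover $\Psi_\theta''$ is a signed measure on $[-1,1]$, of total variation at most $2k$, that annihilates the polynomials of degree less than $k$.
Therefore $|\widehat\Psi_\theta(\omega)|\lesssim\min(|\omega|^{k-2},|\omega|^{-2})$ uniformly in $\theta$.
Since $2k-4-q>-1$,
\begin{equation}\label{eq:profile}
\sup_\theta\int_\R|\omega|^{-q}\,|\widehat\Psi_\theta(\omega)|^2\,d\omega<\infty .
\end{equation}
Also $\Psi_0=0$, and $\Psi_{\pi/k}\ne0$ because $1$ is one of the $t_l(0)$ and is none of the $t_l(\pi/k)$.

Write $x=(x_1,y)$ with $y\in\R^{d-1}$.
Let $\delta=N^{-1/(3+q+(d-1)/s)}$ and $\eta=\delta^{1/s}$.
Choose $M\asymp\eta^{1-d}$ disjoint cells $y_\nu+(0,\eta)^{d-1}$ in $[0,1]^{d-1}$.
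Let $\Phi$ be smooth, supported in $(0,1)^{d-1}$, and equal to $\pi/k$ on a nonempty open set.
Put
\[
\theta_\nu(y)=\Phi\big((y-y_\nu)/\eta\big),\qquad\theta_b=\sum_\nu b_\nu\theta_\nu .
\]
When $d=1$, take $M=1$ and $\theta_1=\pi/k$.
Fix a smooth compactly supported function $\chi\ge0$ equal to $1$ on $Q$.
For $1\le l\le k$, let $g_l=1$ and
\[
f_l(x)=c\,\chi(x)\Big(x_1-\tfrac12-\delta\,t_l(\theta_b(y))\Big).
\]
The derivatives of order $n$ of $\delta\,t_l(\theta_b(y))$ are $O(\delta\eta^{-n})$, so its H\"older norm of order $s$ is $O(\delta\eta^{-s})=O(1)$.
Thus $f_l\in\Sigma(s,d)$ when $c$ is small.

The resulting load is $v_0+\sum_\nu b_\nu u_\nu$, where
\[
u_\nu(x)=c\,\delta\,\Psi_{\theta_\nu(y)}\big((x_1-\tfrac12)/\delta\big).
\]
The $u_\nu$ have disjoint supports in $Q$, and $\int u_\nu^2\gtrsim\delta^3\eta^{d-1}$.
To bound $\|u_\nu\|_\A$, we use \eqref{eq:smoothing}, the inequality $(1+|\omega|^2)^{-q/2}\le|\omega_1|^{-q}$, Plancherel's formula in $y$, and \eqref{eq:profile}:
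\[
\|u_\nu\|_\A^2\lesssim\iint|\omega_1|^{-q}\,\delta^4\,\big|\widehat\Psi_{\theta_\nu(y)}(\delta\omega_1)\big|^2\,d\omega_1\,dy\lesssim\delta^{3+q}\eta^{d-1}=1/N .
\]
Lemma~\ref{lem:assouad} gives $R_N(\V)\gtrsim M\delta^3\eta^{d-1}\asymp\delta^3=N^{-e_2}$.
\end{proof}

\begin{rem}
When $d_1=1$ the cutoff $\chi$ can be dropped, and both hypotheses have affine links.
So even the linear-link model of \cite{mei}, which has finitely many parameters, cannot be estimated uniformly faster than $N^{-3/(3+q)}$ when $2k>q+3$.
\end{rem}

\subsection{A single factor}

The previous construction uses several factors with the same column link.
A weaker barrier remains when only one factor moves.

\begin{proposition}
If $q<5$, then $R_N(\V)\gtrsim N^{-5/(5+q)}$ for every $k\ge1$ and every $s_1$.
This also holds if $f_2,\dots,f_k$ and all the column links are fixed and known, provided that $g_1$ is positive somewhere in $[0,1]^{d_2}$.
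\end{proposition}

\begin{proof}
Take $\chi$ as above, of the product form $\chi_1(x_1)\chi_2(y)$, with $\chi_1=1$ on $[0,1]$.
Let $\delta=N^{-1/(5+q)}$.
Compare the two admissible links
\[
f_1(x)=c\,\chi(x)\,a^{-3}\big(a^2\delta^2-(x_1-\tfrac12)^2\big),\qquad a\in\{1,2\}.
\]
Their positive parts differ by $u=c\,\chi_2(y)\,\delta^2\,\Psi((x_1-\frac12)/\delta)$, where $\Psi(t)=(1-t^2)_+-\frac18(4-t^2)_+$.
This function is even and has integral zero, so $\widehat\Psi(\omega)=O(\omega^2)$ and $\int|\omega|^{-q}|\widehat\Psi|^2<\infty$.
As before, $\|u\|_\A^2\lesssim\delta^{5+q}=1/N$, while $\int_Qu^2\asymp\delta^5$.
We apply Lemma~\ref{lem:assouad} with $M=1$ and $u_1=\pm u\,(g_1)_+$.
\end{proof}

\subsubsection*{Other reading schedules}

The divergence in Lemma~\ref{lem:assouad} is a sum over the readings.
The lower bounds therefore hold for any $N$ windows of unit length fixed in advance, whether or not they overlap, as long as the noises are independent.

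The upper bound does not use the uniformity of the $z_i$, provided that the loss is integrated against their law.
In particular, consider a fixed finite panel of customers with arbitrary bounded loadings, all read on every window.
Keeping one random customer per window reduces this design to \eqref{eq:readings}.
The loadings can be interpolated by arbitrarily smooth column links, so the exponent is $\min(e_1,e_2)$ when $2k>q+3$, with constants depending on the panel.

\section{Conclusion}

We have determined the minimax exponent for NMF with side information observed through temporal aggregates, for every rank $k>(q+3)/2$.
Aggregation adds $q$ to the dimension of the row features, and leaves the column exponent unchanged.
The ramp has no effect on the rate up to the smoothness $s^\ast$.
Beyond that threshold its kinks set the row exponent, which stays below or at $3/(3+q)$.

Several points remain open.
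We have not removed the logarithmic factors in Theorem~\ref{theo:main}(a), nor found the exact exponent for smaller ranks when $s_1>s^\ast$.
The upper bound does not exploit a number of customers per window that grows with $N$.
Finally, the estimator uses the smoothness of the links and the law of the features, and searches over large nets.
We do not know whether an efficient method, such as the alternating algorithm of \cite{mei}, attains the same rate.

\end{document}
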